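# Second-Order Trajectory-Dependent Generalization Bounds for Pairwise Learning with Slowly φ-Mixing Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu et al. [2025] bound the generalization error of pairwise learning along an optimization trajectory by a term of order $B\Psi\sqrt{M\log(n)/n}$. Here $B$ bounds the loss, $M$ is a data-dependent fractal dimension, and $\Psi$ is a sum of exponentially decaying φ-mixing coefficients. We prove a second-order bound for every stationary φ-mixing process. Its leading term involves only the empirical variance and entropy of the row averages of the loss matrix. The loss range and the entropy of the full pairwise loss enter at order $1/n$, up to a logarithm. The factor $\Psi$ becomes $\sqrt\tau$, where $\tau\le C\Psi$ stays bounded even for polylogarithmic mixing rates. Lower bounds show that the leading term is optimal up to a constant and the remainder up to one logarithm. The bound contains an information term, which the earlier statement omits and which we show to be necessary.

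## 1 Introduction

Ranking, metric learning and gradient learning evaluate a model on pairs of observations, so their empirical risks are U-statistics. Trajectory-dependent analysis controls such a risk on the set $\mathcal W$ of parameters visited by the optimizer, which can be far smaller than the parameter space [Şimşekli et al., 2020; Dupuis et al., 2023].

Liu et al. [2025] brought this approach to pairwise losses and exponentially φ-mixing data. Their Theorem 1 states that, with probability at least $1-2\zeta-\gamma$ and for all sufficiently small $\delta$,

$$\sup_{w\in\mathcal W}\big(R(w)-R_n(w)\big)\le 9B\Psi\sqrt{\frac{\log(2/\zeta)+(M+\epsilon)\log(1/\delta)}{n}}+2\delta, \tag{1}$$

where $\Psi=1+2\sum_{k\le n}\varphi(k)$. This estimate does not improve when the training loss is small, and it pays for the full pairwise geometry at order $n^{-1/2}$. It also gives no convergence when $\varphi(k)\asymp k^{-1/2}$. We remove these three limitations. Our contributions are as follows.

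- *A second-order bound with empirical complexities.* Theorem 1 needs no mixing rate, Markov property or Lipschitz condition. For interpolating iterates it gives the rate $\tau/n$, up to complexity terms and a logarithm.
- *Two-way comparison with independent samples.* We transfer the entropy observed on the dependent sample to independent pairs, and then transfer a uniform estimate back. Both steps avoid a coupling, whose error would be too large under slow mixing. We also prove a Bernstein inequality for U-statistics with arbitrary bounded kernels.

| Ref. | Loss | Samples | Order of the bound |
|---|---|---|---|
| Dupuis et al. [2024] | pointwise | i.i.d. | $B\sqrt{(H+L)/n}$ |
| Liu et al. [2025] | pairwise | exponentially φ-mixing | $B\Psi\sqrt{(H+\log(2/\zeta))/n}$ (see Remark 3) |
| Theorem 1 | pairwise | φ-mixing | $\sqrt{\tau/n}\,(\mathcal J+\hat\sigma\sqrt L)+\tilde O\big(B\tau(H+L)/n\big)$ |

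Table 1: Trajectory-dependent bounds. $H$ is a log covering number, of order $M\log n$ for a regular set of dimension $M$. $L$ combines information and confidence. $\hat\sigma$ and $\mathcal J$ are the standard deviation and entropy integral of the row averages.

## 2 Related Work

### 2.1 Generalization Bounds for Pairwise Learning

**Second-Order Analysis.** For independent data, Arcones and Giné [1993] and Arcones [1995] proved exponential inequalities for degenerate and general U-statistics. Clémençon et al. [2008] used the Hoeffding decomposition to obtain fast rates in ranking. Peel et al. [2010] gave empirical Bernstein inequalities for U-statistics. The shape of our bound comes from this line of work.

**Trajectory Analysis.** Dupuis et al. [2023] introduced data-dependent fractal dimensions. Dupuis et al. [2024] handled the dependence of $\mathcal W$ on the sample by a change of measure on random sets, which we adopt. Tuci et al. [2025] replace the information term by a stability assumption, at a slower rate. These papers treat pointwise losses and independent data.

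### 2.2 Learning Theory With φ-Mixing Samples

**A Single Kernel.** Borisov and Volodko [2009] treat φ-mixing data under conditions on an orthogonal expansion of the kernel. Han [2018] gives a first-order inequality for bounded kernels under geometric mixing, and Shen et al. [2020] treat smooth kernels. For bounded degenerate kernels, possibly depending on the indices, Duchemin et al. [2023] obtain the order $\log n\log\log n/n$. They assume a uniformly ergodic Markov chain with a dominated transition kernel. For a fixed kernel and stationary data, Lemma 1 gives the order $\tau/n$ without these assumptions.

**Function Classes.** Blocking and delay arguments [Yu, 1994; Abélès et al., 2025] apply under weaker notions of mixing. They trade block length against a mixing error, and so lose a power of $n$ when the coefficients decay slowly. Under Dobrushin's condition, Chen et al. [2026] obtain sharp VC bounds by counting the subsamples that pass a hereditary test. Lemmas 5 and 6 use related counts, with a different comparison argument.

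## 3 Preliminaries

Throughout, $C,c>0$ are absolute constants whose values may change. Numbered constants are absolute and fixed within a proof.

### 3.1 Pairwise Learning in φ-Mixing Process

Let $(Z_i)_{i\ge1}$ be strictly stationary on a Polish space $\mathcal Z$, with marginal $\mu$. Put $\nu=\mu\otimes\mu$, $\mathbf Z=(Z_1,\dots,Z_n)$ with $n\ge2$, and $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$. The mixing coefficient $\varphi(k)$ is the supremum of $|\mathbb P(A\mid E)-\mathbb P(A)|$ over $s$, non-null $E\in\mathcal F_s$ and $A\in\sigma(Z_i:i\ge s+k)$.

**Definition 1.** For an integer $t\ge1$, let $\Gamma(t)=\sum_{k\ge0:\,2^kt\le n}\sqrt{\varphi(2^kt)}$. The *effective mixing time* is

$$\tau=\min\Big\{n,\ \min_{t:\ \varphi(t)\le1/20}t\,e^{7\Gamma(t)}\Big\}.$$

For independent data $\tau=1$. In general,

$$\tau\le C\Psi;\qquad \sup_n\tau<\infty\ \text{ if }\ \sum_k\sqrt{\varphi(2^k)}<\infty;\qquad \tau=n^{o(1)}\ \text{ if }\ \varphi(k)\to0. \tag{2}$$

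For the first claim, take $t=\lceil10\Psi\rceil$. If $t\le n$, the inequality $\varphi(k)\le\Psi/(2k)$ for $k\le n$ gives $\varphi(t)\le1/20$ and $\Gamma(t)\le1$. Otherwise $\tau\le n<t$. For the other two claims, fix $t$ and note that $\Gamma(t)$ is $O(1)$ or $o(\log n)$, respectively.

For a kernel $h$, write $U_mh=\frac1{m(m-1)}\sum_{i\ne j\le m}h(Z_i,Z_j)$. Given a loss $\ell$, set

$$\ell_w(z,z')=\tfrac12\big(\ell(w,z,z')+\ell(w,z',z)\big),\qquad R_n(w)=U_n\ell_w,\qquad R(w)=\nu\ell_w.$$

Symmetrization changes neither risk. The algorithm returns a nonempty set $\mathcal W=\mathcal W_{\mathbf Z,U}\subset\mathbb R^d$, where $U$ is its internal randomness. We study

$$\mathcal G=\sup_{w\in\mathcal W}|R(w)-R_n(w)|.$$

### 3.2 Minkowski Dimension and Row Averages

We use the pseudo-metric of Liu et al. [2025], normalized as an average. With $m=\lfloor n/2\rfloor$ and the maximum taken over permutations $p$ of $\{1,\dots,n\}$,

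$$d_{\mathbf Z}(w,v)=\max_p\frac1m\sum_{i=1}^m\big|\ell(w,Z_{p(i)},Z_{p(m+i)})-\ell(v,Z_{p(i)},Z_{p(m+i)})\big|.$$

Let $\mathcal N$ denote the covering number by closed balls centered in the set. Put

$$H=\log\mathcal N(\mathcal W,d_{\mathbf Z},B/n^2),\qquad M=\limsup_{\delta\to0}\frac{\log\mathcal N(\mathcal W,d_{\mathbf Z},\delta)}{\log(1/\delta)}.$$

**Definition 2.** The *projection* and the *centered row averages* of a symmetric kernel $h$ are

$$g_h(z)=\int h(z,z')\,d\mu(z')-\nu h,\qquad \hat g_h(i)=\frac1{n-1}\sum_{j\ne i}h(Z_i,Z_j)-U_nh.$$

With $\|a\|_n^2=n^{-1}\sum_ia_i^2$, define

$$\hat\sigma(w)=\|\hat g_{\ell_w}\|_n,\qquad \hat\sigma=\sup_{w\in\mathcal W}\hat\sigma(w),\qquad \hat d(w,v)=\|\hat g_{\ell_w}-\hat g_{\ell_v}\|_n,$$

$$\mathcal J=\int_0^\infty\sqrt{\log\mathcal N(\mathcal W,\hat d,u)}\,du.$$

The quantities $H$, $\hat\sigma$ and $\mathcal J$ are determined by the losses observed along the trajectory.

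## 4 Main Results

**Assumption 1.** *The loss $\ell:\mathbb R^d\times\mathcal Z^2\to[0,B]$ is measurable, and continuous in $w$.*

**Assumption 2.** *The process is strictly stationary and $\varphi(k)\to0$.*

**Assumption 3.** *The set $\mathcal W$ is a random element of a measurable space of sets, with conditional law $\rho_{\mathbf Z}$ given $\mathbf Z$. The suprema and covering numbers above are jointly measurable in the set and the sample.*

Fix any data-independent law $\pi$ on sets with $\rho_{\mathbf Z}\ll\pi$ almost surely. For $\zeta\in(0,1)$, put

$$\mathcal I=\log_+\frac{d\rho_{\mathbf Z}}{d\pi}(\mathcal W),\qquad L=\mathcal I+\log\frac2\zeta,\qquad \Lambda(u)=u\log(e+1/u).$$

The function $\Lambda$ is increasing. If $\mathcal W$ is independent of the sample, one can take $\mathcal I=0$. For a deterministic algorithm, one can replace the trajectory by a superset from a countable family, such as a finite union of grid cells.

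### 4.1 Upper Bound of Generalization Error

We begin with a single kernel.

**Lemma 1.** *Under Assumption 2, let $h$ be symmetric and measurable with $|h|\le b$. For $2\le m\le n$ and $x\ge1$, with probability at least $1-e^{-x}$,*

$$|U_mh-\nu h|\le C\|g_h\|_{L^2(\mu)}\sqrt{\frac{\tau x}m}+Cb\,\frac{\tau x}m.$$

The proof is in Technical Appendix A.1. The main theorem makes this estimate uniform over the trajectory and replaces the population variance by an observed one.

**Theorem 1.** *Under Assumptions 1–3, for every $n\ge2$ and $\zeta\in(0,1)$, the following hold with probability at least $1-\zeta$.*

*(a) For every $w\in\mathcal W$,*

$$|R(w)-R_n(w)|\le C\hat\sigma(w)\sqrt{\frac{\tau(H+L)}n}+CB\,\Lambda\Big(\frac{\tau(H+L)}n\Big).$$

*(b) Moreover,*

$$\mathcal G\le C\sqrt{\frac\tau n}\,\Big(\mathcal J+\hat\sigma\sqrt L\Big)+CB\,\Lambda\Big(\frac{\tau(H+L)}n\Big).$$

The proof occupies Technical Appendices A.2 and A.3.

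**Remark 1 (Fast rates).** Since $\hat\sigma(w)^2\le BR_n(w)$, part (a) gives

$$R(w)\le2R_n(w)+CB\Lambda\big(\tau(H+L)/n\big)$$

along the whole trajectory. By (2), $\tau$ is bounded already when $\varphi(k)=O((\log k)^{-2-\eta})$ for some $\eta>0$. Without any mixing rate, the loss relative to the bound for independent data is $n^{o(1)}$.

**Remark 2 (No logarithm at first order).** Suppose $\mathcal N(\mathcal W,\hat d,u)\le(A\hat\sigma/u)^{M_1}$ for $0<u\le2\hat\sigma$, with $A\ge3$. The leading term of (b) is then at most $C\hat\sigma\sqrt{\tau(M_1\log A+L)/n}$. The pairwise entropy $H$ appears only in the remainder. It is measured at resolution $n^{-2}$ rather than $n^{-1/2}$, which costs a constant factor when covering numbers scale polynomially.

The next corollary has the form of (1).

**Corollary 1.** *Under Assumptions 1–3, for $\epsilon,\gamma>0$ there is $\delta_{n,\gamma,\epsilon}>0$ such that, with probability at least $1-\zeta-\gamma$, for all $\delta<\delta_{n,\gamma,\epsilon}$,*

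$$\mathcal G\le C\min\Big\{\hat\sigma\sqrt{\frac{\tau D}n}+B\Lambda\Big(\frac{\tau D}n\Big),\ B\sqrt{\frac{\Psi D}n}\Big\},\qquad D=(M+\epsilon)\log\frac1\delta+L.$$

For Lipschitz losses, the logarithm in $\Lambda$ can be dropped.

**Corollary 2.** *Suppose in addition that $\ell$ is $K_\ell$-Lipschitz in $w$ and $\mathcal W$ is bounded. Then Theorem 1(a) holds with $H$ replaced by $\log\mathcal N(\mathcal W,\|\cdot\|,B/(K_\ell n))$, assumed measurable, and with $\Lambda(u)$ replaced by $u$.*

**Remark 3 (The information term).** Inequality (1) contains no $\mathcal I$. As stated, it allows the threshold on $\delta$ to be so small that its right side exceeds $B$. Its informative form, with $\delta=n^{-1/2}$ as in Remark 4 of Liu et al. [2025], fails for general data-dependent sets.

To see this, let the $Z_i$ be independent and uniform on $[0,1]$, and take

$$\ell(w,z,z')=\tfrac14(2-\cos2\pi wz-\cos2\pi wz').$$

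Dirichlet's approximation theorem gives an integer $w\ge1$ such that every $wZ_i$ is within $1/6$ of an integer. Then $R(w)=1/2$ and $R_n(w)\le1/4$. An algorithm that jumps to this $w$ has a two-point trajectory and a gap of at least $1/4$, for every $n$.

### 4.2 Lower Bound of Generalization Error

**Theorem 2.** *Let $t\ge2$, $D\ge1$ and $n\ge2tD$ be integers. Let $B=1$ and $\mathcal W=\{0,1\}^D$, so that $H\le D\log2$. Each of the following holds for some loss and some stationary finite-state Markov chain with $\Psi\le2t$ and $\tau\le Ct$.*

*(a) For a prescribed $a\in(0,1]$, one has $\hat\sigma\le a$, $\mathcal J\le2a\sqrt D$ and*

$$\mathbb E\max_{w\in\mathcal W}\big(R(w)-R_n(w)\big)\ge ca\sqrt{tD/n}.$$

*(b) There is a data-dependent $w\in\mathcal W$ with $R_n(w)=\hat\sigma(w)=0$ and $\mathbb ER(w)\ge ctD/n$.*

*Both lower bounds also hold for a data-dependent singleton with $H=\mathcal J=0$ and $\mathcal I=D\log2$.*

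The proof is in Technical Appendix A.4. In the worst case, therefore, the leading terms of Theorem 1 are sharp in the variance, the mixing time, the entropy and the information. The remainder is sharp up to the logarithm in $\Lambda$.

## 5 Conclusions

The second-order structure of pairwise learning persists under φ-mixing, even at polylogarithmic rates, and its variance and entropy terms can be read from the observed trajectory. Dependence costs a reduction of the sample size from $n$ to $n/\tau$. We have not optimized the constants, and we do not know whether the logarithm in $\Lambda$ is needed for non-Lipschitz losses.

## Technical Appendix

The upper bounds are trivial if $\tau=n$. Otherwise, fix $t<n$ attaining the minimum in Definition 1. Write $\Gamma=\Gamma(t)$ and $\kappa=te^{6\Gamma}$, so that $t\le\kappa\le\tau=\kappa e^\Gamma$.

We use two standard facts [Ibragimov, 1962; Bradley, 2005].

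**(M1)** Almost surely, the conditional law of $(Z_{s+k+i})_{i\ge0}$ given $\mathcal F_s$ is within total variation distance $\varphi(k)$ of the stationary law. This extends to stopping times $s$, by splitting over their values.

**(M2)** If $X$ is $\mathcal F_s$-measurable and $Y$ depends only on $(Z_i)_{i\ge s+k}$, then $|\mathrm{Cov}(X,Y)|\le2\sqrt{\varphi(k)}\,\|X\|_2\|Y\|_2$.

### A.1 Proof of Lemma 1

Let $f$ map $\mathcal Z$ to a separable Hilbert space, with $\mu f=0$, $\mu\|f\|^2\le\sigma^2$ and $\|f\|\le b$ everywhere. Write $S_J=\sum_{i\in J}f(Z_i)$. The next two lemmas adapt classical arguments: Ibragimov's dyadic variance bound, and the Hoffmann-Jørgensen argument for φ-mixing sums [Peligrad, 1985].

**Lemma 2.** *For an interval $J$ of length $m\le n$, $\ \mathbb E\|S_J\|^2\le C\kappa m\sigma^2$.*

*Proof.* By summing over coordinates, it suffices to treat real $f$ with $\mu f^2=1$. The case $m\le t$ is immediate. Put $u(j)=\|\sum_{i\le j}f(Z_{it})\|_2$, so that $u(j)\le j$.

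In a sum of $2j$ terms, shift the second half by $q$ places. This changes the norm by at most $2q$, so (M2) gives

$$u(2j)\le\sqrt2\,\big(1+\sqrt{\varphi(qt)}\big)\,u(j)+2q.$$

Take $j=2^k\le n/t$ and $q=2^{\lfloor k/3\rfloor}$. Then $a_k=2^{-k/2}u(2^k)$ satisfies

$$a_{k+1}\le\big(1+\sqrt{\varphi(qt)}\big)a_k+2\cdot2^{-k/6}.$$

Each value of $q$ occurs at most three times, so $a_{k+1}\le Ce^{3\Gamma}$. Binary expansion gives $u(j)\le Ce^{3\Gamma}\sqrt j$ for $j\le2n/t$. Finally, split $J$ into $t$ residue classes, each of size at most $2m/t$, and use the triangle inequality. ∎

**Lemma 3.** *Let $J$ be an interval of length $m\le n$ starting after time $s$, and let $x\ge1$. Then*

$$\mathbb P\big(\|S_J\|>C(\sigma\sqrt{\kappa mx}+btx)\,\big|\,\mathcal F_s\big)\le e^{-x}.$$

*The function $f$ may depend on $Z_1,\dots,Z_s$.*

*Proof.* Assume $x\le m$, since otherwise the claim is trivial. Put $l=\lceil m/x\rceil$. First fix $f$ and work under the stationary law. By Lemma 2 there is $a\le C\sigma\sqrt{\kappa l}$ with $\mathbb P(\|S_I\|>a)\le1/20$ for all intervals $I$ of length at most $l$.

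Let $T$ be the first $j$ with $\|S_{[1,j]}\|>2a+tb$. On $\{T=j\le l\}$, (M1) shows that $\|S_{[j+t,l]}\|\le a$ with conditional probability at least $9/10$. In that case $\|S_{[1,l]}\|>a$. Hence $\mathbb P(T\le l)\le1/18$.

Now let $T\ge s$ be any finite stopping time. Discard $t-1$ terms and apply (M1) with $f$ frozen. This gives

$$\mathbb P\Big(\max_{j\le l}\|S_{(T,T+j]}\|>2a+2tb\ \Big|\ \mathcal F_T\Big)\le\frac1{18}+\frac1{20}<\frac19.$$

Restart the sum each time it passes this level. Every resulting piece has norm at most $A=2a+3tb$. So for an interval $I$ after $s$ of length at most $l$, conditionally on its past, $\|S_I\|>kA$ has probability at most $9^{-k}$. The conditional mean of $e^{\|S_I\|/(2A)}$ is therefore at most $\sum_{k\ge0}e^{(k+1)/2}9^{-k}\le e$.

Split $J$ into at most $\lceil x\rceil$ such intervals. Then $\mathbb E[e^{\|S_J\|/(2A)}\mid\mathcal F_s]\le e^{2x}$, and Markov's inequality at level $6Ax$ finishes the proof. ∎

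*Proof of Lemma 1.* Write $h_2(z,z')=h(z,z')-\nu h-g_h(z)-g_h(z')$. Then

$$U_mh-\nu h=\frac2m\sum_{i\le m}g_h(Z_i)+U_mh_2.$$

Lemma 3 handles the first term. The kernel $h_2$ is bounded by $4b$ and has mean zero in each variable. Rescale it so that $|h_2|\le1$. It suffices to show that, with probability at least $1-e^{-x}$,

$$\Big|\sum_{i<j\le m}h_2(Z_i,Z_j)\Big|\le C\tau mx. \tag{3}$$

*Tails of a rectangle.* Let $I$ precede $J$, both intervals of length at most $q\le n$. Put $\Delta(I,J)=\sum_{i\in I,j\in J}h_2(Z_i,Z_j)$ and $f=\sum_{i\in I}h_2(Z_i,\cdot)$. Then $\mu f=0$ and $|f|\le|I|$.

Apply Lemma 3 in the Hilbert space $L^2(\mu)$. With conditional probability at least $1-e^{-y}$, for $y\ge1$,

$$\|f\|_{L^2(\mu)}\le\min\big\{|I|,\ C(\sqrt{\kappa|I|y}+ty)\big\}\le C\sqrt{\kappa|I|y}.$$

A second application, to $\sum_{j\in J}f(Z_j)$, gives

$$\mathbb P\big(|\Delta(I,J)|>C\kappa y\sqrt{|I|q}\ \big|\ \mathcal F_{\min I-1}\big)\le2e^{-y}. \tag{4}$$

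*Mean of a rectangle.* Let $q=2^kt$ and $q'=2^{\lfloor k/2\rfloor}t$. By (4), the last $q'$ indices of $I$ contribute at most $C\kappa q2^{-k/4}$ to $|\mathbb E\Delta(I,J)|$.

Let $I'$ be the rest of $I$. By (M1), the joint law of the observations on $I'$ and $J$ is within $\varphi(q')$ of the product of their laws. Under the product law, $\Delta(I',J)$ has mean zero. Under both laws its second moment is at most $C\kappa^2q^2$, by (4) and Lemma 2. Cauchy–Schwarz gives, for any laws $P,Q$,

$$|\mathbb E_PX-\mathbb E_QX|^2\le2\,\mathrm{TV}(P,Q)\,(\mathbb E_PX^2+\mathbb E_QX^2).$$

Hence $|\mathbb E\Delta(I,J)|\le C\kappa q\beta_k$, where $\beta_k=2^{-k/4}+\sqrt{\varphi(q')}$. The same inequality, with (M1) and (4), extends this bound to the conditional mean given $\mathcal F_s$, for $s\le\min I-q$.

*Summation over scales.* Partition $\{1,\dots,m\}$ into consecutive blocks of length $t$. Pairs within a block contribute at most $mt$.

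For each $q=2^kt<m$, partition into blocks of length $2q$ and split each into two halves, truncating at $m$. Every remaining pair lies in exactly one of the resulting rectangles. At scale $q$ there are at most $2m/q$ rectangles.

Treat odd and even rectangles separately, and subtract from each its conditional mean given the past up to the end of the preceding rectangle of the same parity. The subtracted means total at most $C\kappa m\beta_k$. By (4), the resulting martingale differences have conditional Laplace transforms at most $\exp(C\lambda^2\kappa^2q^2)$ for $|\lambda|\le c/(\kappa q)$. So with probability at least $1-4e^{-y}$, scale $q$ contributes at most

$$C\kappa\big(m\beta_k+\sqrt{mqy}+qy\big).$$

Take $y=x+\log(8m/q)$. The failure probabilities sum to at most $e^{-x}$, and $\sum_k\beta_k\le C(1+\Gamma)$. The total is at most $C\kappa m(1+\Gamma+x)\le C\tau mx$, which proves (3). ∎

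If $0\le h\le1$, then $\|g_h\|_{L^2(\mu)}^2\le\nu h$. Lemma 1 therefore gives

$$\mathbb P\big(U_mh\ge\tfrac12\nu h-C\tau x/m\big)\ge1-e^{-x}. \tag{5}$$

### A.2 Comparison With Independent Pairs

Let $\xi_1,\xi_2,\dots$ be independent with law $\nu$. Consider a measurable function $F$ of finite lists in $\mathcal Z^2$, invariant under reordering, such that

$$F(\emptyset)=0,\qquad F(A)\le F(A,A')\le F(A)+F(A'),\qquad F(\xi)\le1\ \text{ for every }\xi\in\mathcal Z^2. \tag{6}$$

A *sample list* is a list of at most $n$ pairs $(Z_i,Z_j)$ with distinct $i,j\le n$.

The next lemma plays the role that concentration of the VC entropy plays for independent data [Boucheron et al., 2000]. Its potential resembles the random-playout relaxations of Rakhlin et al. [2012].

**Lemma 4.** *Let $K,x\ge1$. Suppose that, on an event of probability greater than $e^{-x}$, every sample list has $F\le K$. Then for all $j\ge0$,*

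$$\log\mathbb Ee^{F(\xi_1,\dots,\xi_j)}\le K+Cj\,\Lambda\big(\tau(K+x)/n\big).$$

*Proof.* Put $\varepsilon=\tau(K+x)/n$ and $\theta=C_1\Lambda(\varepsilon)$, with $C_1$ large. We may assume $\theta\le1$, since $F(\xi_1,\dots,\xi_j)\le j$. Fix $j_0$ and define

$$V(A)=\max_{0\le j\le j_0}\Big[\log\mathbb Ee^{F(A,\xi_1,\dots,\xi_j)}-\theta j\Big].$$

By (6), the gain $\gamma_A(\xi)=V(A,\xi)-V(A)$ lies in $[0,1]$, and $V(A)-V(\emptyset)\le F(A)$. We must show that $V(\emptyset)\le K$. Suppose not.

*A gain is always available.* If $F(A)\le K$, then $V(A)\ge V(\emptyset)>F(A)$. The maximum defining $V(A)$ is therefore attained at some $j\ge1$. Using $j-1$ in the definition of $V(A,\xi)$ gives $\nu e^{\gamma_A}\ge e^\theta$, and so $\nu\gamma_A\ge\theta/2$.

Also, $\gamma_A\le\theta/4+\sum_a2a\mathbf 1\{\gamma_A\ge a\}$, where $a$ ranges over the powers of two in $(\theta/8,1]$. There are at most $C\log(e+1/\varepsilon)$ of these. Hence some such $a=a(A)$ satisfies

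$$a\,\nu(\gamma_A\ge a)\ge\omega:=cC_1\varepsilon.$$

In particular $a\ge\omega$.

*The sample realizes the gain.* Start from the empty list and proceed in rounds. In each round, skip $t$ observations and inspect the next $\lceil C\tau a/\omega\rceil$, where $a=a(A)$. A round uses at most $C_2\tau a/\omega$ observations.

Apply (5), with $x=1$, to the symmetrized indicator of $\{\gamma_A\ge a\}$, and then apply (M1). With conditional probability at least $1-e^{-1}-1/20>1/2$, the inspected window contains an ordered pair with $\gamma_A\ge a$. If it does, append the first such pair to $A$ and call the round successful.

Stop when $F(A)>K$, or when the sum of the levels $a$ used reaches $4(K+x)$. The procedure uses at most $5C_2\tau(K+x)/\omega$ observations, which is at most $n$ for large $C_1$.

*Contradiction.* In each round, the conditional mean of $e^{-a\mathbf 1_{\rm success}}$ is at most $e^{-a/4}$. Hence $\exp(\frac14\sum a-\sum a\mathbf 1_{\rm success})$ is a supermartingale starting at one.

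On the event in the statement, the procedure ends with $\sum a\ge4(K+x)$, while

$$\sum a\mathbf 1_{\rm success}\le V(A)-V(\emptyset)\le F(A)\le K.$$

The supermartingale is then at least $e^x$. So the event has probability at most $e^{-x}$, a contradiction. ∎

For the opposite direction, let $Y_1,\dots,Y_m$ be observations at increasing deterministic times, at least $t$ apart. Let $\mathcal H_j$ be the past up to the time of $Y_j$. Let $\mathcal H_0$ be either trivial or the past up to a time at least $t$ before $Y_1$. Let $Y_1^*,\dots,Y_m^*$ be independent with law $\mu$, and independent of the process.

**Lemma 5.** *For $A\subset\{1,\dots,m\}$, let $v_A(y_A)\in[0,1]$ be measurable weights, possibly depending on $\mathcal H_0$. Assume $v_{A'}(y_{A'})\le v_A(y_A)$ whenever $A\subset A'$. For $(a,b)=(1,4)$ and for $(a,b)=(4,18)$,*

$$\mathbb E\Big[\sum_Aa^{|A|}v_A(Y_A)\,\Big|\,\mathcal H_0\Big]\le2\sum_Ab^{|A|}\,\mathbb E_{Y^*}v_A(Y_A^*).$$

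*Proof.* We first show that if the functions $f_i:\mathcal Z\to[0,1]$, $i>j$, are determined by $\mathcal H_j$ and satisfy $\sum_{i>j}\mu f_i\le1/b$, then

$$\mathbb E\Big[\sum_{i>j}f_i(Y_i)\,\Big|\,\mathcal H_j\Big]\le\frac1{2a}. \tag{7}$$

Mark index $i$ with probability $f_i(Y_i)$, using independent auxiliary randomness. Given the history up to any index $j'\ge j$, (M1) bounds the probability of a further mark by $q=1/b+1/20$. The expected number of marks is thus at most $q/(1-q)$. This is at most $1/(2a)$ in both cases, which proves (7).

For $A\subset\{1,\dots,j\}$, define the following, with sums over $E\subset\{j+1,\dots,m\}$:

$$\Phi_j(A)=\sum_Eb^{|E|}\,\mathbb E_{Y^*}v_{A\cup E}(Y_A,Y_E^*),\qquad \Xi_j(A)=\mathbb E\Big[\sum_Ea^{|E|}v_{A\cup E}(Y_{A\cup E})\,\Big|\,\mathcal H_j\Big].$$

We prove $\Xi_j\le2\Phi_j$ by backward induction. The case $j=m$ is clear.

For $i>j$, let $\psi_i(z)$ be $\Phi_i(A\cup\{i\})$ with $Y_i$ replaced by $z$. Splitting according to $\min E$ gives

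$$\Phi_j(A)=v_A+b\sum_{i>j}\mu\psi_i.$$

Monotonicity of the weights gives $\psi_i\le\Phi_i(A)\le\Phi_j(A)$. So (7) applies to $f_i=\psi_i/\Phi_j(A)$, with $0/0=0$. Splitting $\Xi_j$ in the same way and using the induction hypothesis,

$$\Xi_j(A)\le v_A+2a\,\mathbb E\Big[\sum_{i>j}\psi_i(Y_i)\,\Big|\,\mathcal H_j\Big]\le v_A+\Phi_j(A)\le2\Phi_j(A).$$

Take $j=0$ and $A=\emptyset$. ∎

For a countable class $\mathcal R$ of symmetric kernels with values in $[0,1]$, consider the logarithm of the Shtarkov sum [Shtarkov, 1987],

$$F_{\mathcal R}(\xi_1,\dots,\xi_j)=\log\sum_{A\subset\{1,\dots,j\}}\ \sup_{r\in\mathcal R}\ \prod_{i\in A}r(\xi_i)\prod_{i\notin A}\big(1-r(\xi_i)\big).$$

It satisfies (6). It is monotone because a sum of suprema dominates the supremum of the sum. It is subadditive because the supremum of a product is at most the product of the suprema. On a single point it is at most $\log2$.

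**Lemma 6.** *Let $K,x\ge1$ and $\theta\le1/2$. Suppose that $\nu r\le\theta$ for all $r\in\mathcal R$, and that $\log\mathbb Ee^{F_{\mathcal R}(\xi_1,\dots,\xi_j)}\le K+\theta j$ for all $j$. Then, with probability at least $1-e^{-x}$,*

$$\sup_{r\in\mathcal R}U_nr\le C\theta+C\Lambda\big(t(K+x)/n\big).$$

*Proof.* Call a set of pairs $\{(i_k,j_k)\}_{k\le m}$ a *separated matching* if $i_1<\dots<i_m<j_1<\dots<j_m$, with all gaps at least $t$. For such a matching, put $X=\sup_r\sum_kr(Z_{i_k},Z_{j_k})$. Since $2^u\le1+u$ on $[0,1]$,

$$2^X\le\sum_A\sup_r\prod_{k\in A}r(Z_{i_k},Z_{j_k}).$$

Apply Lemma 5 with $(1,4)$ to the second coordinates, conditionally on $\mathcal F_{i_m}$. Then apply it with $(4,18)$ to the first coordinates. With $p_k=\mathbb E\sup_r\prod_{i\le k}r(\xi_i)$, we obtain

$$\mathbb E2^X\le4\sum_k\binom mk18^kp_k\le4\sum_k\binom{18m}kp_k.$$

Consider the term indexed by $A$ in the Shtarkov sum on $18m$ independent points. Moving the expectation over the points outside $A$ inside the supremum shows that its mean is at least $(1-\theta)^{18m}p_{|A|}$. Therefore

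$$\mathbb E2^X\le4(1-\theta)^{-18m}e^{K+18\theta m}\le4e^{K+54\theta m}. \tag{8}$$

Put $k_0=t\lceil K+x\rceil$. We may assume $k_0<n$, since otherwise the lemma is trivial. Pairs at lag less than $k_0$ contribute at most $nk_0$ to $\sum_{i<j}r(Z_i,Z_j)$.

For a lag $k\ge k_0$, let $m=\lfloor k/t\rfloor$. Cut $\{1,\dots,n-k\}$ into consecutive intervals of length $mt$, the last possibly shorter, and split each into residue classes modulo $t$. This partitions the pairs $(i,i+k)$ into separated matchings. Their number is at most $(n-k)/m+t\le2nt/k$. Over all lags, the number of matchings is $Q\le2nt\log(en/k_0)$.

For each matching, subtract from $X\log2$ the logarithm of the right side of (8), with $m$ the size of that matching. By convexity, the average of these $Q$ variables has exponential moment at most one. So with probability at least $1-e^{-x}$, the sum of all the variables $X$ is at most $C(Q(K+x)+\theta n^2)$. Add the short lags and divide by $\binom n2$. ∎

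### A.3 Proofs of Theorem 1 and Its Corollaries

Rescale so that $B=1$. In Steps 1–4, the set $\mathcal W$ is deterministic and $x\ge1$ is fixed. By continuity, it suffices to bound the errors on a countable dense subset $\mathcal W_0\subset\mathcal W$.

Let $N=e^H$, a finite random integer. Let $N_0$ be the least integer with $\mathbb P(N\le N_0)>e^{-x}$. Put

$$H_0=\log N_0,\qquad \varepsilon=\tau(H_0+x)/n\ge1/n.$$

These are deterministic, and $\mathbb P(H<H_0)\le e^{-x}$. It is thus enough to prove (a) and (b) with $(H_0,x)$ in place of $(H,L)$, outside an event of probability $Ce^{-x}$. We may assume that $\varepsilon$ is smaller than a suitable absolute constant, since the errors are at most one.

Note that $d_{\mathbf Z}(w,v)\le n^{-2}$ implies $|\ell_w-\ell_v|\le1/(2n)$ at every sample pair.

**Step 1: a deterministic net.** Suppose $\mathcal W_0$ contains $N_0+1$ points whose losses are pairwise more than $C_1\varepsilon$ apart in $L^1(\nu)$. Apply (5) to their absolute differences at level $x+2\log(N_0+1)$. For large $C_1$, with probability at least $1-e^{-x}$, all pairs satisfy $U_n|\ell_w-\ell_v|>1/n$.

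On that event no two of the points share a covering ball, so $N>N_0$. This contradicts the definition of $N_0$.

A maximal separated set $\mathcal C\subset\mathcal W_0$ therefore has at most $N_0$ points. For each $w\in\mathcal W_0$, choose $c(w)\in\mathcal C$ such that $r_w=|\ell_w-\ell_{c(w)}|$ satisfies $\nu r_w\le C_1\varepsilon$.

**Step 2: the residuals.** Let $\mathcal R=\{r_w:w\in\mathcal W_0\}$. On $\{N\le N_0\}$, each $r_w$ is within $1/(2n)$, at all sample pairs, of one of at most $N_0^2$ kernels $|\ell_v-\ell_c|$. Here $v$ is a covering center and $c\in\mathcal C$.

On a sample list, the kernels close to one such approximant contribute at most $(1+1/n)^n\le e$ to the Shtarkov sum. Hence $F_{\mathcal R}\le2H_0+1$ on all sample lists, on an event of probability greater than $e^{-x}$.

Lemma 4 now supplies the hypothesis of Lemma 6, with $K=2H_0+1$ and $\theta=C\Lambda(\varepsilon)$. So with probability at least $1-e^{-x}$, we have $\sup_wU_nr_w\le C\Lambda(\varepsilon)$.

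Write $\mathcal E(w)=R(w)-R_n(w)$. Jensen's inequality gives $\hat d(w,c(w))^2\le U_nr_w$. Consequently, for all $w\in\mathcal W_0$,

$$|\mathcal E(w)-\mathcal E(c(w))|\le C\Lambda(\varepsilon),\qquad \hat d(w,c(w))^2\le C\Lambda(\varepsilon). \tag{9}$$

**Step 3: empirical variances.** Let $h$ be one of the kernels $\ell_c$ or $\ell_c-\ell_{c'}$, with $c,c'\in\mathcal C$. Write $g=g_h$ and $\sigma=\|g\|_{L^2(\mu)}$. Define

$$\tilde h(z,z')=\tfrac12\big(g(z)+g(z')\big)h(z,z').$$

Then $|\tilde h|\le2$, $\nu\tilde h=\sigma^2$, $\|g_{\tilde h}\|_{L^2(\mu)}\le\sigma$, and

$$U_n\tilde h=\frac1n\sum_ig(Z_i)\big(\hat g_h(i)+U_nh\big).$$

Apply Lemma 1 to $h$ and $\tilde h$, and Lemma 3 to $g$ and $g^2-\sigma^2$, all at level $x+2H_0$. Outside an event of probability $Ce^{-x}$, for every such $h$, each of

$$|U_nh-\nu h|,\qquad|U_n\tilde h-\sigma^2|,\qquad\Big|\frac1n\sum_ig(Z_i)\Big|,\qquad\Big|\frac1n\sum_ig(Z_i)^2-\sigma^2\Big| \tag{10}$$

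is at most $C(\sigma\sqrt\varepsilon+\varepsilon)$. Cauchy–Schwarz then gives

$$\sigma^2\le C(\sigma+\sqrt\varepsilon)\|\hat g_h\|_n+C(\sigma\sqrt\varepsilon+\varepsilon).$$

Considering separately $\sigma\ge\sqrt\varepsilon$ and $\sigma<\sqrt\varepsilon$, we conclude that

$$\|g_h\|_{L^2(\mu)}\le C_2\big(\|\hat g_h\|_n+\sqrt\varepsilon\big). \tag{11}$$

Take $h=\ell_{c(w)}$ and combine (9)–(11). This yields $|\mathcal E(w)|\le C\hat\sigma(w)\sqrt\varepsilon+C\Lambda(\varepsilon)$, which is (a).

**Step 4: chaining.** We apply Dudley's chaining argument to $\mathcal C$, in the deterministic pseudo-metric $d(c,c')=\|g_{\ell_c}-g_{\ell_{c'}}\|_{L^2(\mu)}$.

Let $\bar\sigma=\max_c\|g_{\ell_c}\|_{L^2(\mu)}$ and $u_k=2^{1-k}\bar\sigma$. Let $\mathcal C_k$ be a maximal subset of $\mathcal C$ with pairwise distances greater than $u_k$, so that $|\mathcal C_0|=1$. Let $k_*$ be the last $k\ge0$ with $u_k\ge2C_2\sqrt\varepsilon$, or zero if there is none. Then $k_*\le C\log(e+1/\varepsilon)$ and $u_{k_*}\le4C_2\sqrt\varepsilon$.

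For $1\le k\le k_*$, inequality (11) shows that the points of $\mathcal C_k$ are more than $u_k/(2C_2)$ apart in $\hat d$. The same is true of $\mathcal C_{k-1}$. Both sets therefore have at most $N_k=\mathcal N(\mathcal W,\hat d,u_k/(4C_2))$ points.

Join each $c\in\mathcal C$ to $\mathcal C_0$ through its nearest points in $\mathcal C_{k_*},\dots,\mathcal C_1$. Links at level $k$ have length at most $3u_k$. Apply Lemma 1 to them at level

$$y_k=\min\big\{x+k+\log(|\mathcal C_k||\mathcal C_{k-1}|),\ x+2H_0\big\}.$$

When the second value is the minimum, the event of Step 3 already provides the estimate. The other levels fail with total probability at most $\sum_{k\ge1}e^{-x-k}$.

Treat the root at level $x$. The link from $c$ to $\mathcal C_{k_*}$ contributes at most $C\varepsilon$, by (10). Since $\tau y_k/n\le2\varepsilon$, we obtain

$$\max_{c\in\mathcal C}|\mathcal E(c)|\le C\sqrt{\frac\tau n}\Big(\bar\sigma\sqrt x+\sum_{k=1}^{k_*}u_k\sqrt{x+k+2\log N_k}\Big)+C(k_*+1)\varepsilon.$$

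The bracket is at most $C(\bar\sigma\sqrt x+\mathcal J)$, and $\bar\sigma\le C_2(\hat\sigma+\sqrt\varepsilon)$ by (11). Together with (9), this proves (b).

**Step 5: data-dependent sets.** Replace $x$ by $x+\log C$ and enlarge the constants. For each deterministic set, (a) and (b) then hold with $x$ in place of $L$, outside an event of probability $e^{-x}$.

Let $E_x$ be the collection of pairs (set, sample) for which they fail. By Fubini's theorem, $(\pi\otimes\mathbb P_{\mathbf Z})(E_x)\le e^{-x}$. For integers $k\ge0$, put $x_k=2k+2+\log(1/\zeta)$. Changing measure gives

$$\mathbb P\big(k\le\mathcal I<k+1,\ (\mathcal W,\mathbf Z)\in E_{x_k}\big)\le e^{k+1-x_k}=\zeta e^{-k-1}.$$

These probabilities sum to less than $\zeta$, and $x_k\le3L$ when $\mathcal I\ge k$. Theorem 1 follows. ∎

*Proof of Corollary 1.* By the definition of $M$, we have $\log\mathcal N(\mathcal W,d_{\mathbf Z},\delta)\le(M+\epsilon)\log(1/\delta)$ for all $\delta$ below a positive random threshold. Choose $\delta_{n,\gamma,\epsilon}\le B/n^2$ that lies below this threshold with probability at least $1-\gamma$. On that event $H+L\le D$, and the first bound follows from Theorem 1(a). The second follows from $\mathcal G\le B$, $\hat\sigma\le B$, (2), and $\Lambda(u)\le C\sqrt u$ for $u\le1$. ∎

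*Proof of Corollary 2.* For a fixed set, take $\mathcal C$ to be a minimal Euclidean cover at the stated radius, and put $H_0=\log|\mathcal C|$. After rescaling, $r_w\le1/n$ everywhere, so (9) holds with $\varepsilon$ in place of $\Lambda(\varepsilon)$. Apply Steps 3 and 5. ∎

### A.4 Proof of Theorem 2

Use the stationary chain that draws a fresh point from $\mu$ with probability $1/t$ at each step, and otherwise repeats its state. It has $\varphi(k)\le(1-1/t)^k$. Hence $\Psi\le2t$, and $\tau\le Ct$ by (2). The losses below extend continuously to $\mathbb R^D$ by clipping each coordinate of $w$ to $[0,1]$.

(a) Let $\mu$ be uniform on $\{1,\dots,D\}\times\{\pm1\}$. Put $f_w(j,s)=w_js$ and

$$\ell(w,z,z')=\tfrac12+\tfrac a4\big(f_w(z)+f_w(z')\big).$$

Then $\hat\sigma\le a$, and so $\mathcal J\le2a\sqrt D$. Let $T_j$ be the sum of the signs of the observations with label $j$. By symmetry,

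$$\mathbb E\max_w\big(R(w)-R_n(w)\big)=\frac a{4n}\sum_j\mathbb E|T_j|.$$

Take $\lfloor n/(2t)\rfloor\ge D$ disjoint windows of length $2t$. Call a window good for $j$ if it has a fresh draw in its first half, has none in its second half, and its last fresh draw has label $j$. These events are independent across windows, each with the same probability, which is at least $1/(8D)$. The number $X_j$ of good windows is thus binomial, with mean at least $\max\{1/8,\ n/(32tD)\}$.

Each good window gives a distinct run with label $j$ and length at least $t$. Given the draw times and labels, the signs of the runs are independent. Khintchine's and Hölder's inequalities give

$$\mathbb E|T_j|\ge ct\,\mathbb E\sqrt{X_j}\ge ct\,\frac{(\mathbb EX_j)^{3/2}}{(\mathbb EX_j^2)^{1/2}}\ge c\sqrt{nt/D}.$$

Summing over $j$ proves (a).

(b) Let $\mu$ give mass $t/n$ to each of $1,\dots,D$, and the remaining mass to $0$. Put $f_w(j)=w_j$, $f_w(0)=0$ and $\ell(w,z,z')=\frac12(f_w(z)+f_w(z'))$. Each state $j\ge1$ is absent from the sample with probability

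$$(1-t/n)(1-1/n)^{n-1}\ge\frac1{2e}.$$

Let $w$ be the indicator vector of the absent states. Then $R_n(w)=\hat\sigma(w)=0$ and $\mathbb ER(w)\ge tD/(2en)$.

For the last assertion, output only the selected $w$, and let $\pi$ be uniform on the $2^D$ singletons. ∎
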